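\documentclass[11pt,oneside,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\mdim}{mdim}
\newcommand{\ummdim}{\overline{\mdim}_M}
\newcommand{\lmmdim}{\underline{\mdim}_M}

\begin{document}

\title[Two variational principles for metric mean dimension]{Short proofs of two variational principles for metric mean dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short self-contained proofs of two theorems of Gutman and \'Spiewak on homeomorphisms of compact metric spaces. The first, which needs no further hypothesis, recovers metric mean dimension from the entropies of partitions of small diameter. The second, which assumes tame growth of covering numbers, recovers it from the $L^p$ rate-distortion functions of ergodic measures, $1\le p<\infty$. Both lower bounds come from one counting inequality for block codes. We use neither the local variational principle for open covers, nor the Lindenstrauss--Tsukamoto variational principle, nor the ergodic decomposition.
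\end{abstract}

\maketitle

\section{Introduction}

\subsection{General background}

Metric mean dimension, defined by Lindenstrauss and Weiss \cite{LW00}, measures how fast the entropy of a system at resolution $\eps$ grows as $\eps\to0$. For spaces with tame growth of covering numbers, Lindenstrauss and Tsukamoto \cite{LT18} expressed it through rate-distortion functions of invariant measures. Gutman and \'Spiewak \cite{GS21} showed that ergodic measures suffice in that formula. They also found a formula in terms of entropies of partitions, valid for every homeomorphism of a compact metric space. Each of their two proofs is a reduction to a substantial earlier theorem.

In this note we prove both results directly, in the generality in which they were stated. Section \ref{sec:partitions} proves the formula in terms of partitions, \cite[Theorem 3.1]{GS21}. The idea is to bound entropy from below by the mean cost of a block code. This cost is an upper semicontinuous function on the phase space, so a lower bound for its mean survives a weak$^*$ limit, whatever the boundaries of the partition are. Section \ref{sec:ergodic} adds two short lemmas and obtains the formula in terms of ergodic measures, \cite[Theorem 2.1]{GS21}. The $L^p$ variational principle of \cite{LT18} is reproved along the way.

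\subsection{Metric mean dimension}

Throughout, $(\mX,\rho)$ is a nonempty compact metric space and $T:\mX\to\mX$ is a homeomorphism. We call $(\mX,\rho,T)$ a \emph{topological dynamical system}. Put $\rho_n(x,x')=\max_{0\le i<n}\rho(T^ix,T^ix')$. For a compatible metric $d$, let $\#(\mX,d,\eps)$ be the least number of open sets of $d$-diameter at most $\eps$ needed to cover $\mX$. Making such a cover disjoint gives a Borel partition into at most $\#(\mX,d,\eps)$ sets of $d$-diameter at most $\eps$.

\begin{defn}
Let $S(\eps)=\lim_{n\to\infty}\frac1n\log\#(\mX,\rho_n,\eps)$, a finite limit which exists by subadditivity. The upper and lower \emph{metric mean dimensions} are
\[
\ummdim(\mX,\rho,T)=\limsup_{\eps\to0}\frac{S(\eps)}{\log\frac1\eps},\qquad
\lmmdim(\mX,\rho,T)=\liminf_{\eps\to0}\frac{S(\eps)}{\log\frac1\eps}.
\]
\end{defn}

Neither limit changes if $S(\eps)$ is replaced by $S(a\eps)+b$ with constants $a>0$ and $b\in\mathbb R$. A set $E\subset\mX$ is \emph{$(n,r)$-separated} if $\rho_n(x,x')\ge r$ for all distinct $x,x'\in E$. By compactness such a set is finite.

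\subsection{Entropy and rate distortion}

We write $\mP_T(\mX)$ for the weak$^*$ compact convex set of invariant Borel probability measures. Its extreme points form the set $\mE_T(\mX)$ of ergodic measures. Partitions are finite and Borel, and $\diam(P)$ is the largest $\rho$-diameter of a cell of $P$. As usual,
\[
H_\mu(P)=-\sum_{A\in P}\mu(A)\log\mu(A),\qquad P^m=\bigvee_{i=0}^{m-1}T^{-i}P,\qquad h_\mu(P)=\lim_{m\to\infty}\frac{H_\mu(P^m)}m .
\]
We use the elementary facts that $h_\mu(P)=H_\mu(P\mid\bigvee_{i\ge1}T^{-i}P)\le H_\mu(P)$, that $h_\mu(P^m)=h_\mu(P)$, and that $h_\mu(P)$ is affine in $\mu$ (see \cite{Wal82}). The next two definitions, from \cite{LT18}, are needed only in Section \ref{sec:ergodic}.

\begin{defn}
For $\mu\in\mP_T(\mX)$, $p\in[1,\infty)$ and $\eps>0$, the \emph{$L^p$ rate-distortion function} $R_{\mu,p}(\eps)$ is the infimum of $\frac1mI(X;Y)$, where $I$ denotes mutual information. The infimum runs over all $m\ge1$ and all random variables $X\in\mX$ and $Y=(Y_0,\dots,Y_{m-1})\in\mX^m$ such that $X$ has law $\mu$ and
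\begin{equation}\label{eq:distortion}
\E\sum_{i=0}^{m-1}\rho(T^iX,Y_i)^p<m\eps^p .
\end{equation}
\end{defn}

\begin{defn}
The space $(\mX,\rho)$ has \emph{tame growth of covering numbers} if $\delta^{\theta}\log\#(\mX,\rho,\delta)\to0$ as $\delta\to0$, for each $\theta>0$.
\end{defn}

\subsection{Earlier proofs}

In \cite{GS21} the formula in terms of partitions is deduced from the local variational principle for open covers \cite[Theorem 7.11]{GW06}. One half of that principle is the theorem of Blanchard, Glasner and Host \cite{BGH97}, which counts words by their empirical block entropy and passes through a zero-dimensional extension. The other half is a tower construction. Other routes to it combine Romagnoli's variational principle \cite{Rom03} with the equality of two notions of measure entropy of a cover \cite{HMRY04,Sha07}. Shi's related formulas \cite{Shi22} also rest on the local principle.

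The formula in terms of ergodic measures is deduced in \cite{GS21} from \cite{LT18} and from the ergodic decomposition of the distortion-rate function \cite{ECG94}. As noted in \cite{GS21}, it is implicit in the work of Velozo and Velozo \cite{VV17}, who use Katok's entropy and the source coding theorem.

Several of our ingredients are borrowed. The measure in Lemma \ref{lem:measure}, and the averaging over block positions, are those of Misiurewicz \cite{Mis76}. They were used for metric mean dimension in \cite{LT18,VV17}. The cost of a code is the function that appears in Blahut's Lagrangian formula for rate distortion \cite{Bla72}, and Lemma \ref{lem:information} is the easy half of that formula. Lemma \ref{lem:kraft} is a Kraft inequality, proved by the count of error positions familiar from Fano's inequality \cite{CT06}. Coding of orbits by blocks and exceptional letters also appears in \cite{Shi26}. The upper bound in Theorem \ref{thm:partitions} is a stripped-down version of the tower argument of \cite{GW06}, with the markers of Slaman and Steel \cite{SS88}. Finding an ergodic measure as an extreme maximizer is standard in thermodynamic formalism.

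What we add is the use of the mean cost, which is linear in the measure, as a common lower bound for entropy and mutual information. This removes the need to approximate partitions or to pass mutual information through a limit. The price is an additive constant $\log2$ and a constant factor in the scale. Metric mean dimension sees neither, but we do not recover the exact local principle for open covers.

\section{Entropy of partitions and metric mean dimension}\label{sec:partitions}

The two formulas below are \cite[Theorem 3.1]{GS21}.

\begin{thm}\label{thm:partitions}
Let $(\mX,\rho,T)$ be a topological dynamical system. For every $\eps>0$,
\begin{equation}\label{eq:main}
S(8\eps)-\log2\ \le\ \sup_{\mu\in\mP_T(\mX)}\ \inf_{\diam(P)\le\eps}h_\mu(P)\ \le\ S(\eps).
\end{equation}
Consequently,
\begin{align*}
\ummdim(\mX,\rho,T)&=\limsup_{\eps\to0}\frac1{\log\frac1\eps}\ \sup_{\mu\in\mP_T(\mX)}\ \inf_{\diam(P)\le\eps}h_\mu(P),\\
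\lmmdim(\mX,\rho,T)&=\liminf_{\eps\to0}\frac1{\log\frac1\eps}\ \sup_{\mu\in\mP_T(\mX)}\ \inf_{\diam(P)\le\eps}h_\mu(P).
\end{align*}
\end{thm}

We need three lemmas. The first two give the lower bound and the third gives the upper bound. Fix $\delta>0$ and put $N=\#(\mX,\rho,\delta)$.

\begin{defn}\label{def:code}
For $x\in\mX$ and $y\in\mX^m$ let $J(x,y)=\{0\le i<m:\rho(T^ix,y_i)\ge\delta\}$. A \emph{code of length $m$} is a finitely supported probability measure $q$ on $\mX^m$. Its \emph{cost} (at scale $\delta$) is the function
\[
c_q(x)=-\log\sum_y q(y)\,N^{-|J(x,y)|}.
\]
\end{defn}

Informally, one pays $-\log q(y)$ to name a word $y$, and $\log N$ to correct each letter at which $y$ misses the orbit of $x$. Clearly $0\le c_q\le m\log N$. Since $|J(\cdot,y)|$ is a sum of indicators of closed sets, $c_q$ is upper semicontinuous. By the portmanteau theorem, so is $\mu\mapsto\int c_q\,d\mu$. Finally, the product measure $q^{\otimes k}$ is a code of length $km$, and
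\begin{equation}\label{eq:product}
c_{q^{\otimes k}}=\sum_{j=0}^{k-1}c_q\circ T^{jm}.
\end{equation}

\begin{lem}\label{lem:kraft}
If $E$ is a nonempty $(n,2\delta)$-separated set and $q$ is a code of length $n$, then
\[
\frac1{|E|}\sum_{x\in E}c_q(x)\ge\log|E|-n\log2 .
\]
\end{lem}

\begin{proof}
Partition $\mX$ into at most $N$ cells of diameter at most $\delta$. Fix $y\in\mX^n$ and $J\subset\{0,\dots,n-1\}$. A point $x\in E$ with $J(x,y)=J$ is determined by the cells containing $T^ix$ for $i\in J$. Indeed, the orbits of two such points with the same cells are within $\delta$ at the times in $J$, and less than $2\delta$ apart at the other times. So there are at most $N^{|J|}$ such points. Summing over the $2^n$ sets $J$ gives $\sum_{x\in E}N^{-|J(x,y)|}\le2^n$. Averaging over $y$ with respect to $q$ gives $\sum_{x\in E}e^{-c_q(x)}\le2^n$. Now apply Jensen's inequality.
\end{proof}

\begin{lem}\label{lem:measure}
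There is $\mu\in\mP_T(\mX)$ such that, for every $m\ge1$ and every code $q$ of length $m$,
\begin{equation}\label{eq:cost}
\frac1m\int c_q\,d\mu\ge S(4\delta)-\log2 .
\end{equation}
\end{lem}

\begin{proof}
Let $E_n$ be a maximal $(n,2\delta)$-separated set. The open $\rho_n$-balls of radius $2\delta$ around its points cover $\mX$, so $|E_n|\ge\#(\mX,\rho_n,4\delta)$. Let $\mu_n$ be the average of the point masses at $T^ix$ over $x\in E_n$ and $0\le i<n$. Let $\mu$ be a weak$^*$ limit of a subsequence of $(\mu_n)$. It is invariant.

Given a code $q$ of length $m$, choose $k$ with $n+m\le km<n+2m$. For $0\le r<m$ the set $T^{-r}E_n$ is $(km,2\delta)$-separated. Lemma \ref{lem:kraft} and \eqref{eq:product} give
\[
\frac1{|E_n|}\sum_{x\in E_n}\sum_{j=0}^{k-1}c_q(T^{jm-r}x)\ge\log|E_n|-km\log2 .
\]
Sum over $r$. The exponents $jm-r$ are distinct and consist of $0,\dots,n-1$ and fewer than $2m$ other integers. Since $c_q\le m\log N$, we get
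\[
n\int c_q\,d\mu_n+2m^2\log N\ge m\bigl(\log|E_n|-km\log2\bigr).
\]
Divide by $mn$ and let $n\to\infty$ along the subsequence. As $km/n\to1$, upper semicontinuity yields \eqref{eq:cost}.
\end{proof}

The third lemma is a form of Rokhlin's lemma in which the levels may overlap but must cover the whole space.

\begin{lem}\label{lem:tower}
Suppose that $\mu\in\mP_T(\mX)$ gives measure zero to the set of periodic points. For every $n\ge1$ there is a Borel set $C$ with $\mX=\bigcup_{i=0}^{n-1}T^iC$ and $\mu(C)\le\frac1n+\frac1{n^2}$.
\end{lem}

\begin{proof}
Take a Borel injection $f:\mX\to[0,1]$, for instance $f=\sum_{j\ge1}3^{-j}\mathbf 1_{U_j}$ for a countable base $(U_j)$. Put $g(x)=\inf_{i\ge0}f(T^{-i}x)$. Then $g\circ T\le g$, so by invariance $g$ is constant on almost every orbit. Such an orbit contains at most one point of $\{f=g\}$. Since almost no point is periodic, Poincar\'e recurrence gives $\mu\{f=g\}=0$. As $f\ge g$, we can choose $t>0$ so that $B=\{f<g+t\}$ has measure at most $1/n^2$.

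For each $x$ there is $i\ge0$ with $f(T^{-i}x)<g(x)+t\le g(T^{-i}x)+t$. Thus $\tau(x)=\min\{i\ge0:T^{-i}x\in B\}$ is finite, and $\tau(T^{-i}x)=\tau(x)-i$ for $0\le i\le\tau(x)$. Let $C=\{\tau\equiv0\bmod n\}$. Then $x\in T^iC$ for $i=\tau(x)\bmod n$, which proves the covering property. On $C\setminus B$ we have $\tau\ge n$, so $\tau\equiv-i\bmod n$ on $T^{-i}(C\setminus B)$ for $0\le i<n$. These $n$ sets are therefore disjoint, and $\mu(C\setminus B)\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:partitions}]
It suffices to prove \eqref{eq:main}.

\emph{Lower bound.} Take $\mu$ from Lemma \ref{lem:measure} with $\delta=2\eps$, and let $\diam(P)\le\eps$. In each nonempty $A\in P^m$ pick a point $x_A$, and let $q$ give mass $\mu(A)$ to the word $y_A=(x_A,Tx_A,\dots,T^{m-1}x_A)$. If $x\in A$, then $J(x,y_A)$ is empty, so $c_q(x)\le-\log\mu(A)$. Hence
\[
\frac1mH_\mu(P^m)\ge\frac1m\int c_q\,d\mu\ge S(8\eps)-\log2 .
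\]
Let $m\to\infty$.

\emph{Upper bound.} Let $\mu\in\mP_T(\mX)$. A periodic point satisfies $T^{k!}x=x$ for all large $k$. So for a measure carried by periodic points, each partition $P$ is determined by $\bigvee_{i\ge1}T^{-i}P$ and has entropy zero. Since $h_\mu(P)$ is affine in $\mu$, we may assume that the periodic points form a $\mu$-null set.

Given $n$, take $C$ from Lemma \ref{lem:tower}, and a partition $Q$ into at most $\#(\mX,\rho_n,\eps)$ sets of $\rho_n$-diameter at most $\eps$. Put
\[
\xi=\{A\cap C:A\in Q\}\cup\{\mX\setminus C\},\qquad P=\bigvee_{i=0}^{n-1}T^i\xi .
\]
A nonempty cell of $P$ meets $T^iC$ for some $0\le i<n$, and so lies in $T^i(A\cap C)$ for some $A\in Q$. Thus $\diam(P)\le\eps$. Since $P=T^{n-1}\xi^n$,
\[
h_\mu(P)=h_\mu(\xi)\le H_\mu(\xi)\le H_\mu(\{C,\mX\setminus C\})+\Bigl(\frac1n+\frac1{n^2}\Bigr)\log\#(\mX,\rho_n,\eps).
\]
As $n\to\infty$ we have $\mu(C)\to0$, so the right-hand side tends to $S(\eps)$.
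\end{proof}

\begin{rem}
The theorem remains true if countable partitions are admitted in the infimum. One allows codes with countable support. Their costs are still upper semicontinuous, because a sum of nonnegative lower semicontinuous functions is lower semicontinuous, and the rest of the proof is unchanged.
\end{rem}

\section{Ergodic measures and rate distortion}\label{sec:ergodic}

The following is \cite[Theorem 2.1]{GS21}. Its last sentence is \cite[Corollary III.6]{LT18}.

\begin{thm}\label{thm:ergodic}
Let $(\mX,\rho,T)$ be a topological dynamical system such that $(\mX,\rho)$ has tame growth of covering numbers, and let $p\in[1,\infty)$. Then
\[
\ummdim(\mX,\rho,T)=\limsup_{\eps\to0}\sup_{\mu\in\mE_T(\mX)}\frac{R_{\mu,p}(\eps)}{\log\frac1\eps},\qquad
\lmmdim(\mX,\rho,T)=\liminf_{\eps\to0}\sup_{\mu\in\mE_T(\mX)}\frac{R_{\mu,p}(\eps)}{\log\frac1\eps}.
\]
The same formulas hold with $\mP_T(\mX)$ in place of $\mE_T(\mX)$.
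\end{thm}

We keep the notation of Definition \ref{def:code}. We shall use Bauer's maximum principle \cite[Theorem 7.69]{AB06}: an upper semicontinuous convex real function on a nonempty compact convex subset of a locally convex Hausdorff space attains its maximum at an extreme point.

\begin{lem}\label{lem:ergodic}
The measure in Lemma \ref{lem:measure} can be chosen ergodic.
\end{lem}

\begin{proof}
For $\mu\in\mP_T(\mX)$ let $G(\mu)$ be the infimum of $\frac1m\int c_q\,d\mu$ over all $m$ and all codes $q$ of length $m$. As an infimum of upper semicontinuous functions, $G$ is upper semicontinuous. By Lemma \ref{lem:measure}, $\sup G\ge S(4\delta)-\log2$. By Bauer's principle it remains to show that $G$ is convex.

Let $\mu=t\mu_1+(1-t)\mu_2$ with $\mu_1,\mu_2\in\mP_T(\mX)$ and $0\le t\le1$. Let $q_1,q_2$ be codes of lengths $m_1,m_2$. The code
\[
q=\tfrac12\bigl(q_1^{\otimes km_2}+q_2^{\otimes km_1}\bigr)
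\]
has length $km_1m_2$, and its cost exceeds that of either product code by at most $\log2$. By \eqref{eq:product} and invariance,
\[
G(\mu)\le\frac t{m_1}\int c_{q_1}\,d\mu_1+\frac{1-t}{m_2}\int c_{q_2}\,d\mu_2+\frac{\log2}{km_1m_2}.
\]
Let $k\to\infty$ and take the infimum over $q_1$ and $q_2$.
\end{proof}

\begin{lem}\label{lem:information}
Let $X\in\mX$ have law $\mu$, and let $Y\in\mX^m$ take finitely many values and have law $q$. Then
\[
\int c_q\,d\mu\le I(X;Y)+\E|J(X,Y)|\,\log N .
\]
\end{lem}

\begin{proof}
Let $\pi_x$ be the conditional law of $Y$ given $X=x$. With sums taken over the support of $\pi_x$, Jensen's inequality gives
\[
c_q(x)\le-\log\sum_y\pi_x(y)\frac{q(y)N^{-|J(x,y)|}}{\pi_x(y)}
\le\sum_y\pi_x(y)\log\frac{\pi_x(y)}{q(y)}+\sum_y\pi_x(y)|J(x,y)|\log N .
\]
Integrate with respect to $\mu$. The first sum on the right integrates to $H(Y)-H(Y\mid X)=I(X;Y)$.
\end{proof}

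\begin{proof}[Proof of Theorem \ref{thm:ergodic}]
\emph{Upper bound.} Let $X$ have law $\mu\in\mP_T(\mX)$. Partition $\mX$ into at most $\#(\mX,\rho_m,\eps/2)$ sets of $\rho_m$-diameter at most $\eps/2$, and pick a point in each. Let $Y$ be the orbit segment of length $m$ of the point picked in the cell of $X$. Then \eqref{eq:distortion} holds and $I(X;Y)\le H(Y)\le\log\#(\mX,\rho_m,\eps/2)$. Hence $R_{\mu,p}(\eps)\le S(\eps/2)$ for every invariant $\mu$.

\emph{Lower bound.} Given $\delta>0$, take an ergodic $\mu$ satisfying \eqref{eq:cost}. Suppose that $X$ has law $\mu$ and that $(X,Y)$ satisfies \eqref{eq:distortion}. Rounding each $Y_i$ to a sufficiently fine finite net preserves this strict inequality and, by the data processing inequality, does not increase $I(X;Y)$. So we may assume that $Y$ takes finitely many values. Markov's inequality gives $\E|J(X,Y)|\le m(\eps/\delta)^p$. Lemma \ref{lem:information} and \eqref{eq:cost} now yield
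\begin{equation}\label{eq:rate}
R_{\mu,p}(\eps)\ge S(4\delta)-\log2-(\eps/\delta)^p\log\#(\mX,\rho,\delta).
\end{equation}
Fix $\alpha\in(0,1)$ and put $\delta=\eps^\alpha$. Then $(\eps/\delta)^p=\delta^{p(1-\alpha)/\alpha}$, so by tame growth the last term of \eqref{eq:rate} tends to zero with $\eps$. Since $\log\frac1\delta=\alpha\log\frac1\eps$, it follows that
\[
\sup_{\mu\in\mE_T(\mX)}\frac{R_{\mu,p}(\eps)}{\log\frac1\eps}\ge\alpha\,\frac{S(4\delta)}{\log\frac1\delta}-o(1)\qquad(\eps\to0).
\]
Take the upper or the lower limit, and let $\alpha\to1$. Together with the upper bound, this proves the formulas for both $\mE_T(\mX)$ and $\mP_T(\mX)$.
\end{proof}

\begin{rem}
By Lemma \ref{lem:ergodic}, the supremum in Theorem \ref{thm:partitions} may also be restricted to ergodic measures. This was observed in \cite{GS21} as a consequence of \cite{HMRY04}.
\end{rem}

\begin{rem}
The $L^\infty$ rate-distortion function $R_{\mu,\infty}(\eps)$ of \cite{LT18} is obtained by replacing \eqref{eq:distortion} with the condition $\E|J(X,Y)|<\beta m$ at scale $\delta=\eps$, and letting $\beta\to0$. Here too one may restrict to $Y$ with finitely many values \cite[Remark IV.3]{LT18}. The same proof then gives, with no assumption on covering numbers,
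\[
S(4\eps)-\log2\le\sup_{\mu\in\mE_T(\mX)}R_{\mu,\infty}(\eps)\le S(\eps/2).
\]
So the answer to \cite[Problem 1]{GS21} is positive. This answer can also be read off from the comparisons between entropies at scale $\eps$ in \cite{Wan21,YCZ25}.
\end{rem}

\end{document}
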